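\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\lc}{\ell_{\rm cvx}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Stackelberg Prediction Games with Vector Labels:\\
Riccati Rounding and a Sharp Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stackelberg prediction game with least squares loss (SPG-LS) models regression on features that data providers alter in their own interest. With one label per sample it reduces to least squares on a sphere and can be solved globally. We ask what happens when $k$ labels are predicted from the same $n$ features, so that one manipulation moves all the predictions. The answer is governed by a single number $\tau$, the square root of the least total cost that a predictor can impose on the providers. Equivalently, $\tau$ is the total least squares residual of their desired labels. A convex program followed by one algebraic Riccati equation yields, in polynomial time and to any precision, a predictor whose residual norm is within $\tau$ of the optimum. This is best possible: unless P${}={}$NP, no polynomial time algorithm achieves $(1-\epsilon)\tau$, even if it is also allowed an exponential multiplicative error. The closure of the set of attainable predictions is convex exactly when $\tau=0$. In particular, the game has an exact convex reformulation when there are at most $n$ samples, and we show that it is strongly NP-hard with $n+1$ samples.
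\end{abstract}

\section{Introduction}

People who are scored by a learned model often have some control over what the model sees. A loan applicant, for example, can rearrange her finances before applying. In the Stackelberg prediction game of \citet{bruckner}, a learner announces a predictor, each data provider alters its features at a cost, and the learner is judged on the altered data. The learner therefore faces a bi-level optimization problem.

\citet{bishop} found a tractable case, the SPG-LS, in which the predictor is linear and all losses and costs are squared Euclidean distances. They solved it by bisection over semidefinite programs. \citet{wang21} reduced it to one second order cone program. \citet{wang22} then gave a change of variables that turns it into a spherically constrained least squares (SCLS) problem, solvable to accuracy $\epsilon$ with $\tilde O(1/\sqrt\epsilon)$ matrix-vector products. Later work analyzes the estimation error of this reformulation \citep{liliu} and applies splitting methods to it \citep{wei}.

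These papers treat a scalar label. A lender, however, reads both an interest rate and a credit limit off the same application. In ordinary least squares, $k$ labels give $k$ separate problems. In the game they do not, because a provider submits one report and must trade its $k$ goals against each other. The resulting problem is no longer a trust region subproblem. To our knowledge, it has not been asked how much of the tractability of the SPG-LS survives.

In this paper we answer that question. Let $\ell(W)$ be the norm of the learner's residual under the predictor $W$, and let $\ell^*$ be its infimum. Let $\tau^2$ be the infimum over $W$ of the \emph{providers'} total cost. The number $\tau$ does not depend on the true labels, and it can be read off a singular value decomposition. Our contributions are the following.
\begin{itemize}
\item We reformulate the game as least squares over orthonormal frames with a symmetric block, and we round its convex relaxation by solving a Riccati equation. With $m$ samples and $n$ features, the relaxation is exact whenever the matrix of features and desired labels has rank at most $n$, and hence whenever $m\le n$. This rank condition characterizes convexity of the attainable predictions (Theorem~\ref{thm:main}).
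\item For arbitrary data we compute $W$ with $\ell(W)\le\ell^*+\tau+\delta$, in time polynomial in the input size and $\log(1/\delta)$ (Theorem~\ref{thm:alg}). A second implementation accesses the data only through matrix-vector products.
\item We prove that the coefficient of $\tau$ is exactly right. For all fixed $\epsilon>0$ and $a$, achieving $\ell(W)\le 2^{n^a}\ell^*+(1-\epsilon)\tau$ is NP-hard, already when $m=n+1$ (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}).
\end{itemize}

\section{Preliminaries}

In this section we define the game and recall the two known results on which we build. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[U;S]$ for $U$ stacked on top of $S$.

Sample $i\in[m]$ has features $x_i\in\R^n$, a true label $y_i\in\R^k$ and a desired label $z_i\in\R^k$. These vectors form the rows of $X$, $Y$ and $Z$. For a cost parameter $\gamma>0$, the learner solves
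\begin{equation}\label{pb:game}
\inf_{W\in\R^{n\times k}}\ \|X^*W-Y\|_F^2
\quad\text{s.t.}\quad
X^*=\argmin_{\hat X}\ \|\hat XW-Z\|_F^2+\gamma\|\hat X-X\|_F^2 .
\end{equation}
The case $k=1$ is the SPG-LS. Replacing $X$ by $\sqrt\gamma X$ and $W$ by $W/\sqrt\gamma$, we take $\gamma=1$ from now on. Put
\[
M=\begin{pmatrix}X&Z\end{pmatrix},\qquad E=[0;I_k],\qquad N_W=[-W;I_k],\qquad
P_W=I-N_W(I+W^TW)^{-1}N_W^T .
\]
The matrix $P_W$ is the orthogonal projector onto the graph $\{[u;W^Tu]:u\in\R^n\}$. It satisfies $\|P_W-P_{W'}\|\le\|W-W'\|$, and the matrices $P_W$ are dense among the orthogonal projectors of rank $n$ on $\R^{n+k}$.

Provider $i$ chooses the point of the graph nearest to $[x_i;z_i]$ and pays the squared distance. Hence the predictions $X^*W$, the learner's residual norm and the providers' total cost are
\[
\hat Y(W)=MP_WE,\qquad \ell(W)=\|\hat Y(W)-Y\|_F,\qquad c(W)=\|M(I-P_W)\|_F^2 .
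\]
We set $\ell^*=\inf_W\ell(W)$ and do not assume that the infimum is attained. By density and the Eckart--Young theorem,
\begin{equation}\label{eq:tau}
\tau^2:=\inf_W c(W)=\sum_{j>n}\sigma_j(M)^2 ,
\end{equation}
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. Thus $\tau$ is the total least squares residual of $XW\approx Z$ \citep{gvl}. It is at most the ordinary residual $\min_W\|XW-Z\|_F$, and it vanishes exactly when $\rank M\le n$.

\subsection{SCLS Reformulation}

For $k=1$, \citet{wang22} substitute $r=[2w;\,w^Tw-1]/(1+w^Tw)$. This maps $\R^n$ onto the unit sphere of $\R^{n+1}$ with one pole removed, and the predictions become the affine function $(Mr+Z)/2$. The scalar game is thus a least squares problem with one quadratic constraint.

\subsection{Algebraic Riccati Equations}

The following fact comes from linear-quadratic control.

\begin{lemma}[{\citealp{kalman,willems}; see \citealp[Chapter~9]{lr}}]\label{lem:care}
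Let $F$ and $Q\succ0$ be $k\times k$ matrices, and let $N$ have $k$ linearly independent columns. For symmetric $T$ put
\[
\operatorname{Ric}(T)=Q+F^TT+TF-TN^TNT .
\]
The equation $\operatorname{Ric}(T)=0$ has a unique positive definite solution $T_+$. Moreover, $T\preceq T_+$ whenever $\operatorname{Ric}(T)\succeq0$.
\end{lemma}

\section{Main Results}

In this section we show that the role of the sphere is taken by
\[
\cS=\{R=[U;S]\in\R^{(n+k)\times k}:\ R^TR=I_k,\ S=S^T\in\R^{k\times k}\},
\]
and we compare the game with the convex problem
\begin{equation}\label{pb:cvx}
\lc=\min_{R\in\cB}\ \varphi(R),\qquad
\varphi(R)=\left\|\tfrac12(MR+Z)-Y\right\|_F,\qquad
\cB=\{AE:\ A=A^T,\ \|A\|\le1\}.
\end{equation}
The comparison is stated in Theorem~\ref{thm:main}. It rests on two lemmas, which pass from predictors to points of $\cB$ and back. The first is a Cayley transform, and for $k=1$ it is the substitution of \citet{wang22}.

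\begin{lemma}\label{lem:cayley}
The map $W\mapsto R_W:=(2P_W-I)E$ is a bijection from $\R^{n\times k}$ onto $\{[U;S]\in\cS:S\prec I\}$, with inverse $W=U(I-S)^{-1}$. Moreover, $R_W\in\cB$ and $\hat Y(W)=\frac12(MR_W+Z)$.
\end{lemma}
\begin{proof}
The matrix $2P_W-I$ is symmetric and orthogonal, so $R_W\in\cS\cap\cB$. The formula for $\hat Y(W)$ follows from $ME=Z$. Since $R_W=E-2N_W(I+W^TW)^{-1}$, its blocks satisfy
\begin{equation}\label{eq:blocks}
I-S=2(I+W^TW)^{-1}\succ0,\qquad U=W(I-S).
\end{equation}
Conversely, let $[U;S]\in\cS$ with $S\prec I$, and put $W=U(I-S)^{-1}$. From $U^TU=I-S^2$ we get $W^TW=(I+S)(I-S)^{-1}$. So \eqref{eq:blocks} holds, and $R_W=[U;S]$.
\end{proof}

A point inside a ball can be moved to the sphere along any line by solving a quadratic equation. This is the familiar step for the hard case of the trust region subproblem \citep{more}. We need a version that meets $k(k+1)/2$ quadratic equations at once and keeps the lower block symmetric. Lemma~\ref{lem:care} provides it.

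\begin{lemma}[Riccati rounding]\label{lem:round}
Let $\bar R\in\cB$ with $\|\bar R\|<1$, and let $W_0$ be any predictor. Let $T_+$ be the solution in Lemma~\ref{lem:care} for
\[
N=N_{W_0},\qquad F=N^T\bar R,\qquad Q=I-\bar R^T\bar R .
\]
Then $\bar R-NT_+=R_W$ for some $W\in\R^{n\times k}$, and
\begin{equation}\label{eq:pointwise}
\tfrac12\|(R_W-\bar R)^Tp\|\le\|(I-P_{W_0})p\|\qquad\text{for all }p\in\R^{n+k}.
\end{equation}
In particular, $\|\hat Y(W)-\frac12(M\bar R+Z)\|_F^2\le c(W_0)$.
\end{lemma}
\begin{proof}
For symmetric $T$, expanding the product gives
\begin{equation}\label{eq:ric}
I-(\bar R-NT)^T(\bar R-NT)=\operatorname{Ric}(T).
\end{equation}
Hence $\bar R-NT_+$ has orthonormal columns. Since $E^TN=I$, its lower block is $E^T\bar R-T_+$. This block is symmetric and is at most $\|\bar R\|I\prec I$, so Lemma~\ref{lem:cayley} gives $W$.

The columns of $R_W-\bar R$ lie in the range of $N$, which is the range of $I-P_{W_0}$. Therefore $(R_W-\bar R)^Tp=(R_W-\bar R)^T(I-P_{W_0})p$, and \eqref{eq:pointwise} follows from $\|R_W-\bar R\|\le2$. The last claim follows by squaring \eqref{eq:pointwise} and summing over the rows of $M$.
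\end{proof}

Let $\cY$ be the closure of $\{\hat Y(W):W\in\R^{n\times k}\}$. Then $\ell^*$ is the distance from $Y$ to $\cY$.

\begin{theorem}\label{thm:main}
For all $m,n,k\ge1$ and all data,
\[
\lc\le\ell^*\le\lc+\tau .
\]
The set $\cY$ is convex if and only if $\rank M\le n$. In that case $\cY=\frac12(M\cB+Z)$, and $\ell^*=\lc$ for every $Y$.
\end{theorem}
\begin{proof}
The set $\frac12(M\cB+Z)$ is compact and convex, and it contains $\cY$ by Lemma~\ref{lem:cayley}. Given $R\in\cB$, apply Lemma~\ref{lem:round} to $(1-\theta)R$, and let $\theta\downarrow0$ and $c(W_0)\to\tau^2$. This shows that every point of $\frac12(M\cB+Z)$ is within distance $\tau$ of $\cY$. Both inequalities follow. If $\rank M\le n$, then $\tau=0$ and the two sets coincide.

Now suppose that $\cY$ is convex. By density and compactness, $\cY$ consists of the matrices $MPE$ with $P$ an orthogonal projector of rank $n$. The average of the diagonal projectors of rank $n$ is $\alpha I$, where $\alpha=n/(n+k)$. So some such $P$ satisfies $M(P-\alpha I)E=0$. Since $0<\alpha<1$, the matrix $P-\alpha I$ is invertible. Thus $\dim\ker M\ge k$, that is, $\rank M\le n$.
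\end{proof}

The rank condition holds when $m\le n$. It also holds for every $m$ when the desired labels are a linear function of the features. We further note that \eqref{eq:pointwise} is a guarantee for each provider, whether or not it appears in the sample: rounding moves its prediction by at most the square root of its cost under $W_0$.

The reformulation is close to several well-studied problems. Without the constraint $S=S^T$, minimizing $\varphi$ over $\cS$ is the unbalanced Procrustes problem, which \citet{shu} showed to be NP-hard. In the variable $P_W$, the game is a special quadratic program on a Grassmannian, and general programs of that kind are NP-hard \citep{lai}. Neither statement covers \eqref{pb:game}, so hardness needs a separate argument. On the positive side, \citet{rsw} prove convexity of certain linear images of the rotation group, and they discuss the earlier case of rectangular submatrices. Theorem~\ref{thm:main} is a statement of this type for symmetric orthogonal matrices of fixed signature.

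\section{Complexity and Algorithms}

In this section we first make the upper bound of Theorem~\ref{thm:main} algorithmic. We then show that no efficient algorithm has a smaller coefficient of $\tau$. Polynomial time refers to the Turing model with rational $M$ and $Y$. Approximating $\sqrt\gamma$ is harmless, since replacing $M$ by $M'$ changes $\ell(W)$ and $\tau$ by at most $\|M-M'\|_F$.

\subsection{The Riccati Rounding Method}

Given $\delta\in(0,1)$, put $\beta=\lceil1+\|M\|_F\rceil$ and $\theta=\delta/(8\beta)$. The method has three steps.
\begin{enumerate}
\item \emph{Fit the desired labels.} Find $\hat N\in\R^{(n+k)\times k}$ with $\hat N^T\hat N\succeq I$ and $\|M\hat N\|_F\le\tau+\delta/8$. Choose $s\in\{0,\theta/k,2\theta/k,\dots,\theta\}$ so that the lower block of $\hat N+sE=[N_1;N_2]$ is invertible. At most $k$ values of $s$ fail. Set $W_0=-N_1N_2^{-1}$.
\item \emph{Solve the relaxation.} Find $R'\in\cB$ with $\varphi(R')\le\lc+\delta/8$, and set $\bar R=(1-\theta)R'$.
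\item \emph{Round.} Compute $[U;S]=\bar R-N_{W_0}T_+$ as in Lemma~\ref{lem:round}, and return $W=U(I-S)^{-1}$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
A rational predictor $W$ with
\[
\ell(W)\le\lc+\tau+\delta\le\ell^*+\tau+\delta
\]
can be computed in time polynomial in the input size and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
The matrix $\hat N+sE$ has the same range as $N_{W_0}$, and its singular values are at least $1-\theta\ge7/8$. Since $\theta\tau\le\theta\|M\|_F\le\delta/8$,
\[
\sqrt{c(W_0)}\le\frac{\|M(\hat N+sE)\|_F}{1-\theta}\le\frac{\tau+\delta/4}{1-\theta}\le\tau+\frac\delta2 .
\]
Also $\varphi(\bar R)\le\lc+\delta/4$. If Step~3 is exact, Lemma~\ref{lem:round} gives $\ell(W)\le\lc+\tau+3\delta/4$.

For Step~1, approximate the $k$ trailing eigenvectors of $M^TM$ and scale them up slightly. Step~2 minimizes a convex Lipschitz function over the spectral unit ball, which the ellipsoid method does in polynomial time \citep{gls}.

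For Step~3, write $N=N_{W_0}$ and consider the convex set $\{T=T^T:\|\bar R-NT\|\le1\}$. It contains the spectral ball of radius $\theta/\|N\|$ about $0$, and it lies in the ball of radius $2$ because $N^TN\succeq I$. By \eqref{eq:ric} and Lemma~\ref{lem:care}, its greatest element is $T_+$. The ellipsoid method finds a rational point $T$ of this set with $\tr T\ge\tr T_+-\zeta$, and hence $\|T-T_+\|\le\zeta$. At $T_+$ we have $I-S\succeq\theta I$. So for $\zeta\le\theta/2$, using $T$ in place of $T_+$ changes $U(I-S)^{-1}$ by $O(\zeta\|N\|/\theta^2)$. Since $\ell$ is $\beta$-Lipschitz, a polynomially bounded $\log(1/\zeta)$ makes the extra error at most $\delta/4$.
\end{proof}

For large problems one would avoid the ellipsoid method and any factorization of $M$. Step~3 does not use the data, and its Riccati equation has order $k$. The other two steps can be run with matrix products.

\begin{prop}\label{prop:fast}
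Let $\lambda\ge\|M\|^2$ be a given positive number. In real arithmetic, Steps~1 and~2 can be carried out, with probability at least $0.99$, using $O\big((1+\sqrt{k\lambda}/\delta)\log(n+k)\big)$ products of $M$ or $M^T$ with blocks of $k$ vectors.
\end{prop}

The proof is in Appendix~\ref{ap:fast}. When $Z=XW_0$ for a known $W_0$, Step~1 is unnecessary. The same proof then gives accuracy $\epsilon$ in the squared loss after $O(1+\sqrt{k\lambda/\epsilon})$ block products. This is the dependence on $\epsilon$ that \citet{wang22} obtain for one label.

\subsection{A Matching Hardness Result}

For $k=1$ the term $\tau$ can be avoided by solving the SCLS directly. For any fixed $k$, the set $\cS$ is defined by a bounded number of quadratic constraints, which is the setting of \citet{bienstock}. When $k$ is part of the input, however, one sample beyond the convex range produces the full gap.

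\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$. Given an integer $\Gamma\ge1$ in binary and a directed graph on the vertices $1,\dots,\nu$, one can construct in polynomial time an instance of \eqref{pb:game} with $\gamma=1$, $k=n$, $m=n+1$ and $\tau\le1$ such that
\begin{itemize}
\item[(i)] if the graph has a Hamiltonian path from $1$ to $\nu$, then $\ell^*\le1/\Gamma$;
\item[(ii)] otherwise, $\ell^*\ge1-\epsilon$.
\end{itemize}
The dimension $n$ depends only on the graph. The data are rational, have a common denominator depending only on $\epsilon$, and are bounded by a polynomial in $\nu$ and $\Gamma$.
\end{theorem}

The proof is in Appendix~\ref{ap:hard}. Its first $n$ samples carry a large weight and can be fitted exactly. The predictors that fit them correspond to the solutions of a Riccati equation, and so to the invariant subspaces of a matrix. We design this matrix to have one invariant subspace for each set of arcs. The last sample then has to select among these exponentially many predictors.

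The Hamiltonian path problem is NP-complete \citep{gj}. Taking $\epsilon=1/2$ and $\Gamma=4$ therefore shows that \eqref{pb:game} is strongly NP-hard for $m=n+1$. Larger $\Gamma$ gives the converse to Theorem~\ref{thm:alg}.

\begin{corollary}\label{cor:hard}
Fix $\epsilon\in(0,1)$ and a positive integer $a$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in the input size and $1/\delta$ always returns a rational $W$ with
\[
\ell(W)\le2^{n^a}\ell^*+(1-\epsilon)\tau+\delta ,
\]
even on instances with $m=n+1$.
\end{corollary}
\begin{proof}
We may assume that $\epsilon$ is rational. Apply Theorem~\ref{thm:hard} with $\epsilon/2$ in place of $\epsilon$ and $\Gamma=2^{n^a}\lceil4/\epsilon\rceil$, and run the algorithm with $\delta=\epsilon/8$. In case (i) it returns $W$ with $\ell(W)\le1-5\epsilon/8$. In case (ii) every $W$ has $\ell(W)\ge1-\epsilon/2$. The rational number $\ell(W)^2$ can be computed exactly, so the two cases can be told apart.
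\end{proof}

\section{Conclusion}

With vector labels, the learner's problem can be solved up to the providers' total least squares residual $\tau$ by a convex program and a Riccati equation. The attainable predictions form a convex set, after closure, exactly when $\tau=0$. Reducing the error to any smaller constant multiple of $\tau$ is NP-hard, even when there is only one more sample than there are features. These are worst-case results, and we have not tested the method numerically. It would be useful to know for which distributions of data the relaxation \eqref{pb:cvx} remains exact when $\tau>0$.

\appendix

\section{Deferred Proof for Theorem~\ref{thm:hard}}\label{ap:hard}

Matrix error terms $O(\cdot)$ are in the spectral norm. Except in Section~\ref{ap:inv}, where the dependence is stated, their constants depend only on $\epsilon$. They never depend on the dimension.

We write $\Pi_\cL$ for the orthogonal projector onto a subspace $\cL$. The distance between two subspaces is
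\[
\|\Pi_\cL-\Pi_{\cL'}\|=\max\{\|(I-\Pi_{\cL'})\Pi_\cL\|,\ \|(I-\Pi_\cL)\Pi_{\cL'}\|\},
\]
and the two terms agree when the dimensions are equal. It follows that an invertible map multiplies distances by at most its condition number. It also follows that the ranges of two idempotent matrices $P,P'$ are at distance at most $\|P-P'\|$.

\subsection{Interpolating Predictors and Invariant Subspaces}\label{ap:inv}

For $G\succ0$ and a subspace $\cL$ with basis matrix $L$, define
\[
S_G(\cL)=L(L^TGL)^{-1}L^T=\Pi_\cL(\Pi_\cL G\Pi_\cL+I-\Pi_\cL)^{-1}\Pi_\cL .
\]
By the second expression, $S_G(\cL)$ is Lipschitz in $(G,\cL)$, with a constant depending only on bounds for $\|G\|$ and $\|G^{-1}\|$.

The correspondence between Riccati solutions and invariant subspaces is classical \citep{willems,lr}. We prove the quantitative form that we need.

\begin{lemma}\label{lem:inv}
Let $n=k$. Let $D\in\R^{k\times k}$ have no real eigenvalue, and let $G\succ0$ satisfy
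\begin{equation}\label{eq:lyap}
GD+D^TG=I+D^TD .
\end{equation}
\begin{itemize}
\item[(a)] If $\cL$ is $D$-invariant and $S=S_G(\cL)$, then $[I-DS;S]=R_W$ for some $W$.
\item[(b)] Let $[U;S]\in\cS$ with $\|U+DS-I\|\le\eta\le1$. Then $U=I-DS_G(\cL)+O(\eta)$ for an invariant subspace $\cL$ of some real matrix $\tilde D=D+O(\eta)$.
\end{itemize}
The constants depend only on bounds for $\|D\|$, $\|G\|$ and $\|G^{-1}\|$.
\end{lemma}
\begin{proof}
For symmetric $S$, equation \eqref{eq:lyap} gives
\begin{equation}\label{eq:factor}
I-(I-DS)^T(I-DS)-S^2=(I-SG)DS+SD^T(I-GS).
\end{equation}

(a) The range of $DS$ lies in $\cL$, on which $SG$ is the identity. So \eqref{eq:factor} vanishes and $[I-DS;S]\in\cS$. In particular $S\preceq I$. If $Sv=v$, then $(I-DS)v=0$, so $Dv=v$ and hence $v=0$. Thus $S\prec I$, and Lemma~\ref{lem:cayley} applies.

(b) The left side of \eqref{eq:factor} equals $U^TU-(I-DS)^T(I-DS)$, which has norm at most $3\eta$. Put $H=G^{1/2}SG^{1/2}$ and $F=G^{1/2}DG^{-1/2}$. Multiplying \eqref{eq:factor} on the left and right by $G^{1/2}$ gives
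\begin{equation}\label{eq:H}
(I-H)FH+HF^T(I-H)=O(\eta).
\end{equation}
For a unit eigenvector $v$ of $H$ with eigenvalue $\omega$, this yields $\omega(1-\omega)\,v^T(F+F^T)v=O(\eta)$. By \eqref{eq:lyap} we have $F+F^T\succeq G^{-1}$, so $\omega$ is within $O(\eta)$ of $0$ or $1$. Rounding the eigenvalues gives an orthogonal projector $\Pi=H+O(\eta)$.

Replace $H$ by $\Pi$ in \eqref{eq:H} and multiply on the right by $\Pi$. We get $(I-\Pi)F\Pi=O(\eta)$. The subspace $\cL=G^{-1/2}\operatorname{range}\Pi$ is invariant under
\[
\tilde D=D-G^{-1/2}(I-\Pi)F\Pi G^{1/2}=D+O(\eta).
\]
Finally, $S_G(\cL)=G^{-1/2}\Pi G^{-1/2}=S+O(\eta)$, which gives the formula for $U$.
\end{proof}

\subsection{Encoding Hamiltonian Paths}

We first turn Hamiltonicity into the vanishing of a linear form on a minimal linear dependence, in the spirit of the hardness of degeneracy testing \citep{ckm}. We then scale the coordinates so that this becomes a statement about angles.

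We may assume that $\nu\ge2$, that the graph has no loops or repeated arcs, and that it is connected when directions are ignored. A disconnected graph can be replaced by a fixed connected one with no Hamiltonian path from its first vertex to its last. Fix a spanning tree. Then add an arc $a_0$ from $\nu$ to $1$ and a loop $a_1$. Let $d$ be the total number of arcs, so that $\nu<d\le\nu^2$.

Let $B$ be the vertex-arc incidence matrix with the row of vertex $\nu$ deleted. The column of the loop is zero. For $f\in\R^d$ put $\chi(f)=\sum_af_a-\nu f_{a_0}$, and let $r(f)$ list the entries of $f$ on the original arcs outside the tree. For an integer $\rho\ge2d^2$, define $V\in\R^{d\times d}$ by
\[
Vf=[\,\rho^2\chi(f);\ \rho f_{a_0};\ \rho^3Bf;\ r(f)\,].
\]
The entry of $f$ on a tree arc is a combination of $f_{a_0}$ and the entries of $Bf$ and $r(f)$, with coefficients in $\{0,\pm1\}$. To see this, sum $Bf$ over the side of the arc's fundamental cut that avoids $\nu$. The entry $f_{a_1}$ is then recovered from $\chi(f)$, with integer coefficients of size at most $2d$. Hence $V$ is invertible, $\rho^3V^{-1}$ is an integer matrix, and
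\begin{equation}\label{eq:V}
\|V\|\le\rho^4,\qquad\|V^{-1}\|\le\rho .
\end{equation}

For a set $J$ of arcs, let $\cV_J$ be the span of the columns of $V$ indexed by $J$, and let $\Pi_J=\Pi_{\cV_J}$. Let $e_1,e_2$ be the first two unit vectors of $\R^d$, and put $\xi=d^2/\rho$.

\begin{lemma}\label{lem:graph}
If there is a Hamiltonian path from $1$ to $\nu$, then some $J$ satisfies $\|\Pi_Je_1\|\le\xi$ and $\|(I-\Pi_J)e_2\|\le\xi$. If there is none, then every $J$ satisfies $\|(I-\Pi_J)e_1\|\,\|\Pi_Je_2\|\le\xi$.
\end{lemma}
\begin{proof}
In the first case let $J$ consist of the path and $a_0$. Its indicator vector $f$ has $Vf=[0;\rho;0;r(f)]$, so $\|(I-\Pi_J)e_2\|\le\sqrt d/\rho$. For any $f$ supported on $J$, the entries of $Bf$ are the differences of $f$ on consecutive arcs of the cycle, starting from $a_0$. Therefore
\[
|\chi(f)|\le\sum_{a\in J}|f_a-f_{a_0}|\le\nu\|Bf\|_1\le d^2\|Bf\| .
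\]
So $|e_1^TVf|\le\xi\|Vf\|$ for all such $f$, which means that $\|\Pi_Je_1\|\le\xi$.

Now suppose that there is no Hamiltonian path, and fix $J$. Assume first that $a_0\in J$ and that the original arcs of $J$ connect $1$ to $\nu$ when directions are ignored. A simple connecting path forms a cycle with $a_0$. Its signed indicator vector $f$ has $f_{a_0}=1$ and $Bf=0$. Equality in $\sum_af_a\le\nu$ would require a path of $\nu-1$ forward arcs, so $|\chi(f)|\ge1$. Comparing $e_1$ with $Vf/(\rho^2\chi(f))$ gives
\[
\|(I-\Pi_J)e_1\|\le(\rho+\sqrt d)/\rho^2\le\xi .
\]

In the remaining cases, $|f_{a_0}|\le\|Bf\|_1$ for all $f$ supported on $J$. This is trivial if $a_0\notin J$. Otherwise it follows by summing $Bf$ over the component of vertex $1$ formed by the original arcs of $J$. Hence $\|\Pi_Je_2\|\le\sqrt d/\rho^2\le\xi$.
\end{proof}

\subsection{A Two-Dimensional Calculation}

This step produces the sharp constant. For $t>0$ and $p\in\R$, let
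\[
K_p=t\begin{pmatrix}1&2p\\0&1\end{pmatrix},
\]
and let $g_p\succ0$ be the unique solution of $g_pK_p+K_p^Tg_p=I+K_p^TK_p$. Put $\psi(p)=(K_pg_p^{-1})_{11}$. Dividing the equation by $t^2$ and solving for the three entries of $g_p/t$, we find that as $t\to\infty$,
\[
\frac{g_p}{t}\to\frac12\begin{pmatrix}1&p\\p&1+2p^2\end{pmatrix},\qquad
K_pg_p^{-1}\to\frac{2}{1+p^2}\begin{pmatrix}1&p\\-p&1\end{pmatrix}.
\]
Choose a positive integer $q$ with $2/(1+q^2)<\epsilon/2$, and put $q'=q/\sqrt{1+q^4}\le1/q$. Then $2/(1+q'^2)>2-\epsilon/2$. So we can fix an integer $t$ such that
\begin{equation}\label{eq:psi}
0\le\psi(q)\le\epsilon/2,\qquad\psi(q')\ge2-\epsilon/2 .
\end{equation}
Both $q$ and $t$ depend only on $\epsilon$.

Let $n=k=2d$. Identify $\R^k$ with $\R^2\otimes\R^d$, and let $u_1,u_2$ be the unit vectors of $\R^2$. Define
\[
D_0=K_q\otimes I_d,\qquad G_0=g_q\otimes I_d,\qquad U_0(\cL)=I-D_0S_{G_0}(\cL),\qquad h=u_1\otimes e_2 .
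\]
The pair $(D_0,G_0)$ satisfies \eqref{eq:lyap}. We evaluate $h^TU_0(\cL)h$ on two kinds of subspaces.

For any subspace $\cV\subseteq\R^d$ we have $S_{G_0}(\R^2\otimes\cV)=g_q^{-1}\otimes\Pi_\cV$. Hence
\begin{equation}\label{eq:product}
h^TU_0(\R^2\otimes\cV)h=1-\psi(q)\|\Pi_\cV e_2\|^2\ge1-\epsilon/2 .
\end{equation}

Next let $\cW$ be the plane whose orthonormal basis matrix $L$ has the columns
\[
h\qquad\text{and}\qquad (u_2\otimes e_2+q^2u_1\otimes e_1)/\sqrt{1+q^4}.
\]
Direct multiplication gives $D_0L=LK_{q'}$. Multiplying \eqref{eq:lyap} for $(D_0,G_0)$ on the left by $L^T$ and on the right by $L$ shows that $L^TG_0L=g_{q'}$. Therefore $D_0S_{G_0}(\cW)=LK_{q'}g_{q'}^{-1}L^T$. The vector $y=\frac12U_0(\cW)^Th$ thus satisfies
\begin{equation}\label{eq:y}
2h^Ty=1-\psi(q')\le-1+\epsilon/2 .
\end{equation}
Since $\cW$ also has a rational basis, $y$ is rational. It has at most four nonzero entries, and they depend only on $q$ and $t$.

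\subsection{The Instance}

Let $\rho=\kappa d^2\Gamma$, where $\kappa\ge2$ is a sufficiently large integer depending only on $\epsilon$. Then $\xi=1/(\kappa\Gamma)$. Put $\Lambda=\operatorname{Diag}(1,\dots,d)$ and
\[
C=\begin{pmatrix}0&1\\-\rho^{-2}&0\end{pmatrix},\qquad
\Sigma=I+q^2\,C\otimes e_1e_2^T,\qquad
\Phi=\Sigma\,(I_2\otimes V),
\]
\[
D=\Phi\left(t(I_2+2qC)\otimes I_d+\rho^{-7}I_2\otimes\Lambda\right)\Phi^{-1}.
\]
We have $\Sigma^{-1}=I-q^2C\otimes e_1e_2^T$. By \eqref{eq:V}, the condition number of $\Phi$ is $O(\rho^5)$. Since $\Phi$ commutes with $C\otimes I_d$,
\[
D=t(I_2+2qC)\otimes I_d+\rho^{-7}\Phi(I_2\otimes\Lambda)\Phi^{-1}=D_0+O(1/\rho).
\]

The operator $G\mapsto GD_0+D_0^TG$ has an inverse of norm at most $\int_0^\infty\|e^{-sK_q}\|^2ds=O(1)$. So for large $\kappa$, equation \eqref{eq:lyap} has a unique solution $G$. It is symmetric and equals $G_0+O(1/\rho)$. In particular $G\succ0$, and $\|D\|$, $\|G\|$ and $\|G^{-1}\|$ are $O(1)$. By the Lipschitz property of $S_G(\cL)$,
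\begin{equation}\label{eq:compare}
I-DS_G(\cL)=U_0(\cL')+O(\xi)\quad\text{whenever $\cL$ and $\cL'$ are at distance $O(\xi)$}.
\end{equation}

The eigenvalues of $D$ are $t+j\rho^{-7}\pm2\mathrm{i}tq/\rho$ for $j\in[d]$. They are nonreal and pairwise at least $\rho^{-7}$ apart. A real invariant subspace contains both or neither of two conjugate eigenvectors in its complexification. Hence the real invariant subspaces of $D$ are exactly
\[
\cL_J=\Sigma(\R^2\otimes\cV_J),\qquad J\text{ a set of arcs}.
\]

\begin{lemma}\label{lem:pert}
For large $\kappa$, every real invariant subspace of a real matrix $\tilde D=D+O(\rho^{-21})$ is within $O(1/\rho)$ of some $\cL_J$.
\end{lemma}
\begin{proof}
The eigenvectors $[1;\pm\mathrm i/\rho]$ of $C$ form a matrix of condition number $\rho$. So $D$ is diagonalized by a matrix of condition number $O(\rho^6)$, and in that basis $\tilde D-D$ has norm $O(\rho^{-15})$.

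Draw a circle of radius $\rho^{-7}/3$ about each eigenvalue of $D$. On these circles the diagonal resolvent has norm at most $3\rho^7$. By the resolvent identity, the perturbation changes it by $O(\rho^{-1})$. Integrating, the spectral projector of each circle changes by $O(\rho^{-8})$ in the eigenbasis, and by $O(\rho^{-2})$ in the original basis. In particular each still has rank one, so each circle encloses exactly one eigenvalue of $\tilde D$.

A real invariant subspace of $\tilde D$ is therefore the range of a sum of these projectors over a set of circles closed under conjugation. There are at most $2d\le\rho$ terms. So the sum is within $O(1/\rho)$ of the corresponding sum for $D$, whose range is some $\cL_J$.
\end{proof}

With $\eta=\rho^{-21}$, the instance is
\[
X=\begin{pmatrix}2\eta^{-1}I\\h^T\end{pmatrix},\qquad
Z=\begin{pmatrix}2\eta^{-1}D\\0\end{pmatrix},\qquad
Y=\begin{pmatrix}\eta^{-1}(I+D)\\y^T\end{pmatrix}.
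\]
It has $m=n+1$ samples and is computable in polynomial time. Since $\rho^{14}D$ is an integer matrix, all entries other than those of $y$ are integers of size $O(\rho^{21})$. The last row of $M$ has norm one, and setting it to zero leaves a matrix of rank $n$. So $\tau\le1$ by \eqref{eq:tau}. For $R_W=[U;S]$, Lemma~\ref{lem:cayley} gives
\begin{equation}\label{eq:loss}
\ell(W)^2=\eta^{-2}\|U+DS-I\|_F^2+\left\|\tfrac12U^Th-y\right\|^2 .
\end{equation}

\subsection{The Two Cases}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It remains to prove (i) and (ii).

(i) Take $J$ from Lemma~\ref{lem:graph}, and put $\Theta=I-e_1e_1^T-e_2e_2^T$. Then
\[
\Pi_J=e_2e_2^T+\Theta\Pi_J\Theta+O(\xi).
\]
So the eigenvalues of $\Theta\Pi_J\Theta$ are within $O(\xi)$ of $0$ or $1$. Rounding them shows that $\cV_J$ is within $O(\xi)$ of $\R e_2\oplus\cV'$, for a subspace $\cV'$ orthogonal to $e_1$ and $e_2$.

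The matrix $\Sigma$ is within $O(\rho^{-2})$ of $I+q^2u_1u_2^T\otimes e_1e_2^T$. The latter maps $\R^2\otimes e_2$ onto $\cW$ and fixes $\R^2\otimes\cV'$. Hence $\cL_J$ is within $O(\xi)$ of $\cL'=\cW\oplus(\R^2\otimes\cV')$. The two summands are $G_0$-orthogonal, so
\[
U_0(\cL')=U_0(\cW)-K_qg_q^{-1}\otimes\Pi_{\cV'} .
\]
As $\Pi_{\cV'}e_2=0$, we obtain $U_0(\cL')^Th=2y$.

Let $W$ be the predictor that Lemma~\ref{lem:inv}(a) assigns to $\cL_J$. For this $W$ the first term of \eqref{eq:loss} vanishes, and $U^Th=2y+O(\xi)$ by \eqref{eq:compare}. So $\ell(W)=O(\xi)$, which is at most $1/\Gamma$ for large $\kappa$.

(ii) Let $W$ satisfy $\ell(W)\le1$, since otherwise there is nothing to prove. By \eqref{eq:loss}, $\|U+DS-I\|\le\eta$. Lemmas~\ref{lem:inv}(b) and~\ref{lem:pert} give a set $J$ with
\[
U=I-DS_G(\cL_J)+O(1/\rho).
\]
By Lemma~\ref{lem:graph},
\[
\big\|\big(I_2\otimes(I-\Pi_J)\big)\,\Sigma\,(I_2\otimes\Pi_J)\big\|
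=q^2\|C\|\,\|(I-\Pi_J)e_1\|\,\|\Pi_Je_2\|\le q^2\xi .
\]
The subspaces $\cL_J$ and $\R^2\otimes\cV_J$ have the same dimension, and $\|\Sigma^{-1}\|=O(1)$. They are therefore at distance $O(\xi)$. By \eqref{eq:compare} and \eqref{eq:product}, we get $h^TUh\ge1-\epsilon/2-O(\xi)$. Together with \eqref{eq:y} and \eqref{eq:loss}, this gives
\[
\ell(W)\ge\tfrac12h^TUh-h^Ty\ge1-\epsilon/2-O(\xi)\ge1-\epsilon
\]
for large $\kappa$.
\end{proof}

\section{Deferred Proof for Proposition~\ref{prop:fast}}\label{ap:fast}

\begin{proof}
\emph{Step 1.} The matrix $H=2\lambda I-M^TM$ has eigenvalues $a_1\ge a_2\ge\cdots$ in $[\lambda,2\lambda]$, with orthonormal eigenvectors $v_i$. We use Theorem~1 of \citet{musco}. For $\zeta\in(0,1)$, after $O(\log(n+k)/\sqrt\zeta)$ block products with $H$, their method returns $\hat N$ with $k$ orthonormal columns $\hat n_i$. With probability at least $0.99$, these satisfy $|\hat n_i^TH^2\hat n_i-a_i^2|\le\zeta a_{k+1}^2$ for all $i\le k$.

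The numbers $p_i=\|\hat N^Tv_i\|^2$ lie in $[0,1]$ and sum to $k$. So for $b\in\{1,2\}$,
\[
\sum_{i\le k}a_i^b-\tr(\hat N^TH^b\hat N)
=\sum_{i\le k}(1-p_i)(a_i^b-a_k^b)+\sum_{i>k}p_i(a_k^b-a_i^b).
\]
For $b=1$ the left side is $\|M\hat N\|_F^2-\tau^2$, and for $b=2$ it is at most $4k\zeta\lambda^2$. Each term on the right for $b=2$ is at least $2\lambda$ times the corresponding term for $b=1$. Hence $\|M\hat N\|_F^2\le\tau^2+2k\zeta\lambda$. It suffices to take $\zeta=\min\{1/2,\ \delta^2/(128k\lambda)\}$.

\emph{Step 2.} We minimize $f(A)=\varphi(AE)^2$ over symmetric $A$ with $\|A\|\le1$. The gradient of $f$ is $(\lambda/2)$-Lipschitz. Compressing a minimizer $A$ to the span of the columns of $E$ and $AE$ preserves both $AE$ and feasibility. So some minimizer $A^*$ has rank at most $2k$, and $\|A^*\|_F^2\le2k$.

Apply the method of similar triangles \citep[Section~6.1]{nesterov}, started at $A=0$. Each iteration evaluates one gradient, projects a negatively weighted sum of the past gradients onto the feasible set, and forms convex combinations. After $j$ iterations the error in $f$ is $O(\lambda\|A^*\|_F^2/j^2)=O(k\lambda/j^2)$. The error in $\varphi$ is thus at most $\delta/8$ after $O(1+\sqrt{k\lambda}/\delta)$ iterations.

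The gradient equals $\Delta E^T+E\Delta^T$, where
\[
\Delta=\tfrac12M^T\left(\tfrac12M(AE+E)-Y\right).
\]
It depends only on $AE$ and costs two block products. Weighted sums of gradients have the same form, so they are supported on a known subspace of dimension at most $2k$. Projecting such a sum amounts to clipping its eigenvalues on that subspace to $[-1,1]$, which takes a thin QR factorization and an eigendecomposition of order at most $2k$. Only the products $AE$ need to be stored.
\end{proof}

\end{document}
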